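\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\bbR}{\mathbb R}
\newcommand{\clP}{\mathcal P}
\newcommand{\clL}{\mathcal L}

\begin{document}

\title{A note on the exact convergence rate of Wasserstein policy optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wasserstein Policy Optimization (WPO) improves a stochastic policy by transporting its actions along the gradient of the $Q$-function.
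For entropy-regularised Markov decision processes, the known convergence rates of the resulting flow come from log-Sobolev inequalities.
In this note we determine the exact rate.
From any initial policy with bounded density relative to the reference measure, the value gap is at most a constant times $e^{-2\tau\lambda_*t}$, uniformly over states, where $\tau$ is the regularisation parameter and $\lambda_*$ is the infimum over states of the spectral gap of the optimal policy.
The exponent cannot be increased.
Hence linear convergence holds if and only if the reference measure satisfies a Poincar\'e inequality, and we show that the flow still converges when it does not.
The cost and the transition densities need only be measurable in the action, and we construct solutions in this generality.
\end{abstract}

\maketitle

\section{Introduction}

A policy gradient method for continuous actions has to choose a geometry in which to move the action distribution.
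Wasserstein Policy Optimization (WPO)~\cite{pfau} uses optimal transport.
For a Markov decision process (MDP) with discount factor $\gamma$, regularised by $\tau$ times the relative entropy to a reference measure $\mu$, its idealised form is a family of Fokker--Planck equations, one for each state, coupled through the $Q$-function.

\v{S}i\v{s}ka and Zhang~\cite{SZ} studied this flow on finite state spaces by adapting the analysis of mean-field Langevin dynamics in~\cite{chizat,nitanda}.
They assume that a regular solution exists and that $\mu$ satisfies a log-Sobolev inequality.
Their main theorem gives linear convergence with exponent $2\underline\kappa\alpha\tau$, where $\alpha$ is a log-Sobolev constant valid along the flow and $\underline\kappa\le1$ is a distribution mismatch coefficient.
The strongest results we know of are due to Zhu, Gao and Li~\cite{ZGL}.
They allow general state spaces, take $\mu$ Gaussian, and require the cost and the transition density to have bounded Lipschitz derivatives in the action.
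They prove well-posedness, convergence in the supremum norm with no mismatch coefficient, and a local exponent $2\tau\alpha_*$, where $\alpha_*$ is the state-uniform log-Sobolev constant of the optimal policy $\pi^*$.
They also analyse the Euler scheme.
These results give sufficient conditions and upper bounds, which leaves the following question.

\vspace{1ex}
\begin{center}
{\em For which models does WPO converge linearly, and what is the exact exponent?}
\end{center}
\vspace{1ex}

We answer it for initial policies with bounded density relative to $\mu$, a class containing the one used in~\cite{SZ}.
Let $\lambda_*$ be the infimum over states $s$ of the spectral gap of $\pi^*(\cdot|s)$.
Theorem~\ref{thm:main} states that
\[
\|V^{\pi_t}-V^*\|_\infty\le C e^{-2\tau\lambda_*t}\,\|V^{\pi_0}-V^*\|_\infty\,,\qquad t\ge0\,,
\]
with $C$ depending only on $\gamma$ and on a bound for $\mathrm d\pi_0/\mathrm d\pi^*$, and that no larger exponent is possible.
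This improves on~\cite{SZ,ZGL} in three ways.
\begin{enumerate}[(a)]
\item \emph{The exponent is exact.} One always has $\lambda_*\ge\alpha_*\ge\underline\kappa\alpha$. The ratio $\lambda_*/\alpha_*$ can be arbitrarily large even for the smooth Gaussian models of~\cite{ZGL} (Lemmas~\ref{lem:constants} and~\ref{lem:example}).
\item \emph{No log-Sobolev inequality is needed.} An estimate of the above form holds with a positive exponent if and only if $\mu$ satisfies a Poincar\'e inequality. Without any such condition the values still converge uniformly, for instance at a polynomial rate when $\mu$ is a Student distribution (Proposition~\ref{prop:global}).
\item \emph{No smoothness is needed.} Solutions exist for every bounded measurable cost and every transition kernel that has a density (Theorem~\ref{thm:existence}). This covers all finite state models, so the existence hypothesis of~\cite{SZ} is removed.
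\end{enumerate}

The proofs rest on two observations.
First, policy improvement makes the unnormalised Gibbs weight $e^{-Q^{\pi_t}/\tau}$ increase in time.
The ratio of the policy to this weight therefore obeys a maximum principle, and for bounded ratios a variance controls the entropy.
Second, the states interact only through the value gap, which is quadratic in $\pi_t-\pi^*$.
To first order the flow thus splits into independent Langevin dynamics.

Several ingredients come from earlier work.
The proximal policy and the statewise dissipation inequality appear in~\cite{SZ,ZGL}, and the comparison of the Bellman residual with the supremum of the value gap is taken from~\cite{ZGL}.
That the Poincar\'e constant governs the local rate of mean-field Langevin dynamics was shown by Wang and Chizat~\cite{WC}; see~\cite{AW} for local results without a spectral gap.
The analysis in~\cite{WC} assumes a smooth interaction and a convexity or monotonicity condition, and our argument is different.

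Section~\ref{sec:setting} sets up the model and states the linear estimates we rely on.
Section~\ref{sec:flow} defines the flow and proves the convergence results.
Appendix~\ref{app:mdp} collects Bellman identities, Appendix~\ref{app:linear} proves the linear estimates, and Appendix~\ref{app:existence} constructs the flow.

\section{Problem formulation and key tools}
\label{sec:setting}

\subsection{Entropy-regularised MDPs}

The state space $S$ is Polish and the action space is $A=\bbR^d$.
We are given a transition kernel $P\in\clP(S|S\times A)$, a bounded measurable cost $c:S\times A\to\bbR$, and numbers $\gamma\in[0,1)$ and $\tau>0$.
The reference measure is a probability measure $\mu(da)=e^{-U(a)}da$ with $U$ measurable and locally bounded.
Gradients are always taken in the action, and $\|\cdot\|_\infty$ is the supremum norm.

For $f:S\to\bbR$ and policies $\pi,\pi'\in\clP(A|S)$ we write
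\[
Pf(s,a)=\int_Sf(s')P(ds'|s,a)\,,\qquad P_\pi f(s)=\int_APf(s,a)\,\pi(da|s)\,,
\]
and $\KL(\pi|\pi')(s)=\KL(\pi(\cdot|s)|\pi'(\cdot|s))$.
The value function and the $Q$-function are
\begin{equation}
\label{eq:value}
V^\pi=\sum_{n\ge0}\gamma^nP_\pi^n\Big(\int_Ac(\cdot,a)\,\pi(da|\cdot)+\tau\KL(\pi|\mu)\Big)\,,\qquad Q^\pi=c+\gamma PV^\pi\,.
\end{equation}
Let $V^*=\inf_\pi V^\pi$ and $Q^*=c+\gamma PV^*$.
By Theorem~\ref{thm:DPP} these are bounded, and the policy
\begin{equation}
\label{eq:optimal}
\pi^*(da|s)=\exp\big(-(Q^*(s,a)-V^*(s))/\tau\big)\,\mu(da)
\end{equation}
is optimal. We abbreviate $\nu_s=\pi^*(\cdot|s)$.

\begin{definition}
For $M\ge1$ let $\Pi(M)$ be the set of $\pi\in\clP(A|S)$ with $\pi(\cdot|s)\le M\nu_s$ for all $s$, and let $\Pi_b=\bigcup_M\Pi(M)$.
The density of $\pi\in\Pi_b$ means $p=\mathrm d\pi/\mathrm d\pi^*$.
Let $\Pi_\mu$ be the set of policies for which $\ln(\mathrm d\pi/\mathrm d\mu)$ is bounded on $S\times A$.
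\end{definition}

By~\eqref{eq:optimal}, $\Pi_b$ consists of the policies for which $\mathrm d\pi/\mathrm d\mu$ is bounded above.
It contains $\Pi_\mu$, the class used in~\cite{SZ}.
For $\pi\in\Pi_b$ set
\begin{equation}
\label{eq:vw}
v^\pi=\frac{V^\pi-V^*}{\tau}\,,\qquad w^\pi=e^{-(Q^\pi-Q^*)/\tau}=e^{-\gamma Pv^\pi}\,.
\end{equation}
Lemma~\ref{lem:bellman} shows that $v^\pi$ is bounded and that
\begin{equation}
\label{eq:bellman}
v^\pi(s)=\KL(\pi|\pi^*)(s)+\gamma P_\pi v^\pi(s)=\int_Ap\ln\frac p{w^\pi}\,d\nu_s\,.
\end{equation}

When a state $s$ is fixed we omit it from the notation, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2=L^2(\nu_s)$.
Let $H^1$ be the Hilbert space of $f\in L^2$ whose weak gradient is in $L^2$.
Up to equivalence of norms it does not depend on $s$.
It contains the constants, and $C_c^\infty(A)$ is dense in it by truncation and mollification.
The spectral gap of the optimal policy is
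\begin{equation}
\label{eq:gap}
\lambda(s)=\inf\Big\{\frac{\|\nabla f\|^2}{\Var_{\nu_s}(f)}:f\in H^1\text{ non-constant}\Big\}\,,\qquad\lambda_*=\inf_{s\in S}\lambda(s)\,.
\end{equation}

\subsection{Diffusion with an increasing weight}

Fix $s$ and write $\nu=\nu_s$.
A \emph{weight} with lower bound $m>0$ is a family of measurable functions $w_t:A\to[m,1]$, $t\ge0$, such that $t\mapsto w_t(a)$ is non-decreasing for every $a$.
We say that $(p_t)_{t\ge0}\subset L^2$ solves the linear equation with weight $w$ if $u=p/w$ belongs to $L^2(0,T;H^1)$ for every $T$ and
\begin{equation}
\label{eq:linear}
\langle p_t-p_0,\phi\rangle=-\tau\int_0^t\langle w_r\nabla u_r,\nabla\phi\rangle\,dr\qquad\text{for all }t\ge0\,,\ \phi\in H^1\,.
\end{equation}
This notion depends on $w$ only up to $dt\otimes\nu$-null sets.
The next result is proved in Appendix~\ref{app:linear}.

\begin{proposition}[Maximum principle and dissipation]
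\label{prop:linear}
Let $w$ be a weight with lower bound $m$, and let $p_0\le Bw_0$ be a probability density with respect to $\nu$.
Then~\eqref{eq:linear} has exactly one solution.
Each $p_t$ is a probability density with $p_t\le Bw_t$, the map $t\mapsto p_t\in L^2$ is right-continuous, and for $0\le r\le t$,
\begin{align}
\int p_tu_t\,d\nu+2\tau m\int_r^t\|\nabla u_q\|^2\,dq&\le\int p_ru_r\,d\nu\,,\label{eq:lin_energy}\\
\int p_t\ln u_t\,d\nu+4\tau m\int_r^t\|\nabla\sqrt{u_q}\|^2\,dq&\le\int p_r\ln u_r\,d\nu\,.\label{eq:lin_entropy}
\end{align}
\end{proposition}

\section{Wasserstein Gradient Flow}
\label{sec:flow}

In terms of Lebesgue densities, the flow studied in~\cite{SZ,ZGL} is
\begin{equation}
\label{eq:flow}
\partial_t\pi_t=\nabla\cdot\Big(\pi_t\nabla\big(Q^{\pi_t}+\tau\ln\tfrac{\mathrm d\pi_t}{\mathrm d\mu}\big)\Big)=\nabla\cdot\big(\pi_t\nabla(Q^{\pi_t}+\tau U)\big)+\tau\Delta\pi_t\,.
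\end{equation}
Let $p_t=\mathrm d\pi_t/\mathrm d\pi^*$, $w_t=w^{\pi_t}$ and $u_t=p_t/w_t$.
By~\eqref{eq:optimal} and~\eqref{eq:vw},
\[
Q^{\pi_t}+\tau\ln\tfrac{\mathrm d\pi_t}{\mathrm d\mu}=\tau\ln u_t+V^*\,.
\]
The flux in~\eqref{eq:flow} is therefore $\tau w_t\nabla u_t\,\nu_s$, and the weak form of~\eqref{eq:flow} is~\eqref{eq:linear}.
In that form neither $Q^{\pi_t}$ nor $U$ is differentiated.

\begin{definition}
\label{def:solution}
A solution of the WPO flow is a family $(\pi_t)_{t\ge0}\subset\Pi_b$ such that, for every $s\in S$, the function $t\mapsto V^{\pi_t}(s)$ is non-increasing and the densities $p_t(s,\cdot)$ solve~\eqref{eq:linear} with weight $w^{\pi_t}(s,\cdot)$.
\end{definition}

Monotonicity of the values is established in~\cite{SZ,ZGL} for the solutions considered there, and we prove it for the solutions constructed below.
Definition~\ref{def:solution} agrees with the usual notion in smooth models.
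Indeed, take a weakly continuous distributional solution of~\eqref{eq:flow} that starts in $\Pi_b$, has non-increasing values, and has a drift of at most linear growth, as in~\cite{ZGL}.
With the drift regarded as given, the Fokker--Planck equation has only one probability solution~\cite[Chapter~9]{BKRS}, so this is the solution provided by Proposition~\ref{prop:linear}.

\begin{assumption}
\label{ass:density}
There is $\xi\in\clP(S)$ such that $P(\cdot|s,a)\ll\xi$ for all $(s,a)$.
\end{assumption}

This holds automatically if $S$ is finite or countable, and it is also assumed in~\cite{ZGL}.
We use it only to obtain solutions.

\begin{theorem}[Existence]
\label{thm:existence}
Let Assumption~\ref{ass:density} hold. Then the WPO flow has a solution from every $\pi_0\in\Pi_b$.
If $S$ is finite and $\pi_0\in\Pi_\mu$, the solution is unique.
\end{theorem}

The proof is in Appendix~\ref{app:existence}.
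The estimates below hold for every solution, so they do not rely on uniqueness.

\subsection{Convergence analysis}

Let $(\pi_t)$ be a solution with $\pi_0\in\Pi(M)$. We write
\[
v_t=v^{\pi_t}\,,\qquad\delta_t=\|v_t\|_\infty\,,\qquad m=e^{-\gamma\delta_0}\,,\qquad B=M/m\,,\qquad K=2(2+\ln B)\,.
\]
Lemma~\ref{lem:bellman} gives $\delta_0\le(1-\gamma)^{-1}\ln M$, and so $1/m\le B\le M^{1/(1-\gamma)}$.

\begin{proposition}[Energy dissipation and density bounds along the flow]
\label{prop:apriori}
For every $s\in S$ and $0\le r\le t$,
\begin{gather}
p_t\le u_t\le B\,,\qquad0\le1-w_t\le\delta_t\,,\qquad\tau\int_0^\infty\|\nabla u_q\|^2\,dq\le\frac{B^2}2\,,\label{eq:apriori}\\
v_t(s)+4\tau m\int_r^t\|\nabla\sqrt{u_q}\|^2\,dq\le v_r(s)\,.\label{eq:dissipation}
\end{gather}
\end{proposition}

\begin{proof}
Since $v_t\ge0$ is non-increasing, $w_t=e^{-\gamma Pv_t}$ is a weight with lower bound $m$, and $1-w_t\le\delta_t$.
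Also $p_0\le M\le Bw_0$, so Proposition~\ref{prop:linear} applies and gives $u_t\le B$.
The last bound in~\eqref{eq:apriori} follows from~\eqref{eq:lin_energy}, because $\int p_0u_0\,d\nu_s\le B$ and $1/m\le B$.
By~\eqref{eq:bellman}, inequality~\eqref{eq:lin_entropy} is exactly~\eqref{eq:dissipation}.
\end{proof}

The next estimate takes the place of the log-Sobolev inequality.
It uses the classical comparison of relative entropy and Hellinger distance under a bounded likelihood ratio (see~\cite{BM}), whose short proof we include.

\begin{proposition}[Value gap and variance]
\label{prop:variance}
For every $s\in S$ and $t\ge0$,
\[
v_t(s)-\gamma\delta_t\le K\Var_{\nu_s}(\sqrt{u_t})\,.
\]
\end{proposition}

\begin{proof}
Let $Z=\int w_t\,d\nu_s\in[e^{-\gamma\delta_t},1]$, and let $\Phi_t=Z^{-1}w_t\nu_s$.
This is the proximal policy of~\cite{SZ} at the state $s$.
The function $f=\sqrt{Zu_t}$ satisfies $f^2\le B$ and $\int f^2\,d\Phi_t=1$.
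With $\psi(x)=x^2\ln x^2-x^2+1$, identity~\eqref{eq:bellman} gives
\[
v_t(s)-\gamma\delta_t\le v_t(s)+\ln Z=\int f^2\ln f^2\,d\Phi_t=\int\psi(f)\,d\Phi_t\,.
\]
We have $\psi(1)=\psi'(1)=0$ and $\psi''(x)=4+2\ln x^2\le K$ on $(0,\sqrt B]$.
Hence $\psi(f)\le\frac K2(f-1)^2$.
As $0\le\int f\,d\Phi_t\le1$,
\[
\frac12\int(f-1)^2\,d\Phi_t=1-\int f\,d\Phi_t\le\Var_{\Phi_t}(f)=\min_{x\in\bbR}\int(\sqrt{u_t}-x)^2w_t\,d\nu_s\le\Var_{\nu_s}(\sqrt{u_t})\,.\qedhere
\]
\end{proof}

To convert variance into dissipation we use a weak Poincar\'e inequality in the sense of R\"ockner and Wang~\cite{RW}:
\begin{equation}
\label{eq:wpi}
\Var_{\nu_s}(f)\le\beta\|\nabla f\|^2+\varepsilon\,(\osc f)^2\qquad\text{for all }s\in S\text{ and all bounded }f\in H^1\,.
\end{equation}

\begin{proposition}[Global convergence]
\label{prop:global}
If~\eqref{eq:wpi} holds for some $\beta>0$ and $\varepsilon\ge0$, then for $0\le r\le t$,
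\begin{equation}
\label{eq:global}
\delta_t\le\delta_r\exp\Big(-\frac{4(1-\gamma)m\tau}{K\beta}(t-r)\Big)+\frac{KB\varepsilon}{1-\gamma}\,.
\end{equation}
In particular, with no further condition on $\mu$, we have $\|V^{\pi_t}-V^*\|_\infty\to0$ as $t\to\infty$, and
\begin{equation}
\label{eq:global_poincare}
\delta_t\le\delta_0\exp\big(-4(1-\gamma)mK^{-1}\tau\lambda_*t\big)\,.
\end{equation}
\end{proposition}

\begin{proof}
Let $k=4\tau m/(K\beta)$ and $\varepsilon'=KB\varepsilon/(1-\gamma)$.
Proposition~\ref{prop:variance} and~\eqref{eq:wpi} show that, for almost every $q$,
\[
4\tau m\|\nabla\sqrt{u_q}\|^2\ge k\big(v_q(s)-\gamma\delta_q-KB\varepsilon\big)\,.
\]
Insert this in~\eqref{eq:dissipation} on $[r,r+h]$, where $v_q(s)\ge v_{r+h}(s)$ and $\delta_q\le\delta_r$. We obtain
\[
(1+kh)\,v_{r+h}(s)\le(1+\gamma kh)\,\delta_r+khKB\varepsilon\,.
\]
Taking the supremum over $s$ gives $\delta_{r+h}-\varepsilon'\le\frac{1+\gamma kh}{1+kh}(\delta_r-\varepsilon')$.
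Iterate this $n$ times with $h=(t-r)/n$ and let $n\to\infty$ to get~\eqref{eq:global}.

If $\lambda_*>0$ we may take $\varepsilon=0$ and $\beta=1/\lambda_*$, which gives~\eqref{eq:global_poincare}. If $\lambda_*=0$, then~\eqref{eq:global_poincare} holds by monotonicity.

Finally, every $\varepsilon>0$ admits a finite $\beta$.
By~\eqref{eq:optimal} there is a ball $D$ with $\nu_s(A\setminus D)\le\varepsilon$ for all $s$.
If $f_D$ is the Lebesgue average of $f$ over $D$, then $\Var_{\nu_s}(f)\le\int_D(f-f_D)^2\,d\nu_s+\varepsilon(\osc f)^2$.
On $D$ the Lebesgue density of $\nu_s$ is bounded above and away from zero, uniformly in $s$.
The Poincar\'e inequality on a ball thus gives~\eqref{eq:wpi}, and~\eqref{eq:global} implies $\delta_t\to0$.
\end{proof}

Suppose for example that $\mu$ is a Student distribution with $n$ degrees of freedom.
It satisfies a weak Poincar\'e inequality with $\beta=O(\varepsilon^{-2/n})$ by~\cite{CGGR}, and by~\eqref{eq:optimal} so do the measures $\nu_s$, uniformly in $s$.
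By~\eqref{eq:global}, $\delta_t$ falls from $2^{-j}$ to $2^{-j-1}$ in time $O(2^{2j/n})$.
Hence $\|V^{\pi_t}-V^*\|_\infty=O(t^{-n/2})$.

We now remove the losses in the exponent of~\eqref{eq:global_poincare}.

\begin{theorem}[Exact rate]
\label{thm:main}
\leavevmode
\begin{enumerate}[(i)]
\item For every $M\ge1$ there is a constant $C$, depending only on $M$ and $\gamma$, such that every solution of the WPO flow with $\pi_0\in\Pi(M)$ satisfies, for all $t\ge0$,
\begin{equation}
\label{eq:main}
\tau\|\KL(\pi_t|\pi^*)\|_\infty\le\|V^{\pi_t}-V^*\|_\infty\le Ce^{-2\tau\lambda_*t}\,\|V^{\pi_0}-V^*\|_\infty\,.
\end{equation}
\item Let Assumption~\ref{ass:density} hold and let $\sigma>2\tau\lambda_*$.
There is no constant $C$, even one depending on the model, such that all solutions with $\pi_0\in\Pi(2)\cap\Pi_\mu$ satisfy
\begin{equation}
\label{eq:too_fast}
\|V^{\pi_t}-V^*\|_\infty\le Ce^{-\sigma t}\,\|V^{\pi_0}-V^*\|_\infty\qquad\text{for all }t\ge0\,.
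\end{equation}
If $\lambda_*>0$, there is a solution with $\pi_0\in\Pi(2)\cap\Pi_\mu$ for which $e^{\sigma t}\|V^{\pi_t}-V^*\|_\infty\to\infty$.
\end{enumerate}
\end{theorem}

The right-hand side of~\eqref{eq:main} also bounds $\int_S(V^{\pi_t}-V^*)\,d\rho$ for every initial distribution $\rho$, which is the quantity considered in~\cite{SZ}.
Lemma~\ref{lem:constants} below says when $\lambda_*>0$, and Lemma~\ref{lem:example} shows how much is gained over log-Sobolev rates.

\begin{proof}
The first inequality in~\eqref{eq:main} is part of~\eqref{eq:bellman}.
In this proof we replace $B$ by its upper bound $M^{1/(1-\gamma)}$ and $m$ by $1/B$.
The preceding estimates remain valid, and $B$, $m$, $K$ now depend only on $M$ and $\gamma$.

\emph{Step 1: linearisation.}
Fix $s$, and let $L_0^2$ be the subspace of $L^2$ of functions with mean zero.
Let $\clL$ be the non-negative self-adjoint operator on $L^2_0$ associated with the form $\tau\langle\nabla f,\nabla g\rangle$ on $H^1\cap L^2_0$.
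The bottom of its spectrum is $\tau\lambda(s)$.
Put $y_t=p_t-1\in L^2_0$.
Lemma~\ref{lem:bellman} and~\eqref{eq:bellman} give
\begin{equation}
\label{eq:quadratic}
\frac1{2B}\|y_t\|^2\le v_t(s)\le\|y_t\|^2+\gamma\delta_t\,.
\end{equation}
For $\phi$ in the domain $D(\clL)$ we have $\tau\langle\nabla u_r,\nabla\phi\rangle=\langle u_r,\clL\phi\rangle$.
Since $u_r=1+y_r+(1-w_r)u_r$, equation~\eqref{eq:linear} becomes
\begin{equation}
\label{eq:linearised}
\langle y_t-y_0,\phi\rangle=\int_0^t\big(-\langle y_r,\clL\phi\rangle+R_r(\phi)\big)\,dr\,,
\end{equation}
where
\[
R_r(\phi)=-\langle(1-w_r)u_r,\clL\phi\rangle+\tau\langle(1-w_r)\nabla u_r,\nabla\phi\rangle\,.
\]
With $\eta_r=\sqrt\tau\,\|\nabla u_r\|$, the bounds~\eqref{eq:apriori} yield
\begin{equation}
\label{eq:remainder}
|R_r(\phi)|\le\delta_r\big(B\|\clL\phi\|+\eta_r\|\clL^{1/2}\phi\|\big)\,,\qquad\int_0^\infty\eta_r^2\,dr\le\frac{B^2}2\,.
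\end{equation}
The remainder is small, but it has the same differential order as $\clL$.
For this reason we estimate time averages of $\|y_t\|^2$.

\emph{Step 2: an averaged estimate.}
Part (i) is trivial if $\lambda_*=0$, so let $\lambda_*>0$.
In Steps 2--4 we use $\tau\lambda_*t$ as the time variable.
This replaces $\tau$ by $1/\lambda_*$ in~\eqref{eq:linear} and in the definitions of $\clL$ and $\eta$.
It leaves~\eqref{eq:quadratic}--\eqref{eq:remainder} unchanged, and now $\clL\ge1$.

The map $\clL:D(\clL)\to L^2_0$ is then bijective and $\|\clL^{1/2}\phi\|\le\|\clL\phi\|$.
By the Riesz theorem, $R_r(\phi)=\langle g_r,\clL\phi\rangle$ for some $g_r\in L^2_0$ with $\|g_r\|\le\delta_r(B+\eta_r)$.
By the spectral theorem we may represent $\clL$ as multiplication by a function $\ell\ge1$ on some $L^2$ space.
Testing~\eqref{eq:linearised} with functions supported where $\ell$ is bounded, we find in this representation that $\partial_ty=\ell(g-y)$. Thus
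\[
y_t=e^{-\ell t}y_0+x_t\,,\qquad x_t=\int_0^t\ell e^{-\ell(t-r)}g_r\,dr\,.
\]
Let $J\subset[0,T]$ be an interval of length $h\le1$. We claim that, pointwise in the representation,
\begin{equation}
\label{eq:scalar}
\int_Je^{2t}|x_t|^2\,dt\le4\int_0^Te^{3r}|g_r|^2\,dr\,.
\end{equation}
Where $\ell\le2$ we have $e^t|x_t|\le2\int_0^Te^{-r/2}e^{3r/2}|g_r|\,dr$, and the Cauchy--Schwarz inequality gives~\eqref{eq:scalar}.
Where $\ell>2$, the function $e^tx_t$ is the convolution of $e^tg_t$ with $\ell e^{-(\ell-1)t}$.
This kernel has integral $\ell/(\ell-1)\le2$ over $(0,\infty)$, so Young's convolution inequality gives~\eqref{eq:scalar}.

Define $N(T)=\sup_{t\le T}e^{2t}\delta_t$, which is finite. By~\eqref{eq:remainder},
\[
\int_0^Te^{3r}\|g_r\|^2\,dr\le2N(T)^2\int_0^\infty e^{-r}(B^2+\eta_r^2)\,dr\le3B^2N(T)^2\,.
\]
Moreover $\|y_0\|^2\le2B\delta_0$ by~\eqref{eq:quadratic}. Integrating~\eqref{eq:scalar} over the spectral variable, we obtain for every $s$
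\begin{equation}
\label{eq:averaged}
\frac1h\int_Je^{2t}\|y_t\|^2\,dt\le4B\delta_0+\frac{24B^2}hN(T)^2\,.
\end{equation}

\emph{Step 3: small initial gap.}
Choose $h\in(0,1)$ by $e^{-2h}=(1+\gamma)/2$.
For $h\le t\le T$, monotonicity of $v$ and~\eqref{eq:quadratic} give
\[
v_t(s)\le\frac1h\int_{t-h}^tv_r(s)\,dr\le\frac1h\int_{t-h}^t\|y_r\|^2\,dr+\gamma\delta_{t-h}\,.
\]
Multiply by $e^{2(t-h)}$, use~\eqref{eq:averaged}, and take the supremum over $s$:
\[
e^{-2h}e^{2t}\delta_t\le4B\delta_0+\frac{24B^2}hN(T)^2+\gamma N(T)\,.
\]
This also holds for $t\le h$, where the left-hand side is at most $\delta_0$.
Since $e^{-2h}-\gamma=(1-\gamma)/2$, the supremum over $t\le T$ gives
\begin{equation}
\label{eq:bootstrap}
N(T)\le C_1\delta_0+C_2N(T)^2\,,\qquad C_1=\frac{8B}{1-\gamma}\,,\quad C_2=\frac{48B^2}{(1-\gamma)h}\,.
\end{equation}
As $\delta$ is non-increasing, $N(T)\le N(T')\le e^{2(T'-T)}N(T)$ for $T\le T'$. So $N$ is continuous, and $N(0)=\delta_0$.
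If $0<\delta_0<(4C_1C_2)^{-1}$, then~\eqref{eq:bootstrap} excludes the value $N(T)=2C_1\delta_0$.
The case $\delta_0=0$ is trivial, and we conclude that
\begin{equation}
\label{eq:local}
\delta_0<(4C_1C_2)^{-1}\quad\Longrightarrow\quad\delta_t\le2C_1e^{-2t}\delta_0\ \text{ for all }t\ge0\,.
\end{equation}

\emph{Step 4: arbitrary initial gap.}
By~\eqref{eq:global_poincare} and $\delta_0\le(1-\gamma)^{-1}\ln M$, there is a rescaled time $t_0$, depending only on $M$ and $\gamma$, with $\delta_{t_0}<(4C_1C_2)^{-1}$.
Steps 2 and 3 used only monotonicity and~\eqref{eq:quadratic}--\eqref{eq:remainder}, and these hold for $(\pi_{t_0+t})_{t\ge0}$ with the same $B$.
Applying~\eqref{eq:local} to this solution, and using $\delta_t\le\delta_0$ for $t\le t_0$, proves (i) with $C=2C_1e^{2t_0}$.

\emph{Step 5: the lower bound.}
We return to the original time variable.
Choose $\kappa$ with $\tau\lambda_*<\kappa<\sigma/2$, and also $\kappa<2\tau\lambda_*$ if $\lambda_*>0$.
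Pick a state $s$ with $\tau\lambda(s)<\kappa$.
The spectral subspace $X\subset L^2_0$ of $\clL$ for the interval $[0,\kappa]$ then contains a unit vector $\phi$.
The function $\zeta=\frac12(\operatorname{sgn}\phi-\int\operatorname{sgn}\phi\,d\nu_s)$ has mean zero, satisfies $|\zeta|\le1$, and $b:=\langle\zeta,\phi\rangle>0$.

For $0<\varepsilon\le\frac12$ let $\pi_0$ have density $1+\varepsilon\zeta$ at $s$ and density $1$ at all other states.
Then $\pi_0\in\Pi(2)\cap\Pi_\mu$, and $\delta_0\le\varepsilon^2/(1-\gamma)$ by Lemma~\ref{lem:bellman}.
Theorem~\ref{thm:existence} provides a solution from $\pi_0$.
On $X$ the operator $\clL$ is bounded by $\kappa$, so by~\eqref{eq:linearised} the projection of $y_t$ onto $X$ is absolutely continuous.
With $\phi_t=e^{t\clL}\phi\in X$ we get $\frac d{dt}\langle y_t,\phi_t\rangle=R_t(\phi_t)$ and $\|\phi_t\|\le e^{\kappa t}$.
Hence, by~\eqref{eq:remainder},
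\begin{equation}
\label{eq:lower}
e^{\kappa t}\|y_t\|\ge\varepsilon b-\int_0^t\delta_re^{\kappa r}\big(B\kappa+\sqrt\kappa\,\eta_r\big)\,dr\,.
\end{equation}
Suppose that
\begin{equation}
\label{eq:hypothesis}
\delta_t\le C'e^{-\sigma't}\delta_0\quad\text{for all }t\,,\text{ with }\sigma'>\kappa\text{ and }C'\text{ independent of }\varepsilon\,.
\end{equation}
By the Cauchy--Schwarz inequality, the integral in~\eqref{eq:lower} is then $O(\varepsilon^2)$, uniformly in $t$.
For small $\varepsilon$, \eqref{eq:quadratic} gives $\delta_t\ge\varepsilon^2b^2e^{-2\kappa t}/(8B)$ for all $t$, and so $e^{\sigma t}\delta_t\to\infty$.

If $\lambda_*>0$, then~\eqref{eq:hypothesis} holds with $\sigma'=2\tau\lambda_*$ by part (i). This proves the last assertion of (ii).
For any $\lambda_*\ge0$, estimate~\eqref{eq:too_fast} would give~\eqref{eq:hypothesis} with $\sigma'=\sigma$.
We would then have $e^{\sigma t}\delta_t\to\infty$, which contradicts~\eqref{eq:too_fast}.
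\end{proof}

It remains to compare $\lambda_*$ with the constants in~\cite{SZ,ZGL}.
A measure $\nu$ satisfies the log-Sobolev inequality with constant $\alpha$ if $2\alpha\KL(f\nu|\nu)\le\int|\nabla\ln f|^2f\,d\nu$ for all smooth positive probability densities $f$.
Let $\alpha_*\ge0$ be the largest constant valid for all $\nu_s$.

\begin{lemma}
\label{lem:constants}
We have $\lambda_*>0$ if and only if $\mu$ satisfies a Poincar\'e inequality. Moreover $\lambda_*\ge\alpha_*$.
If along some solution the proximal policies $\Phi_t$ satisfy the log-Sobolev inequality with constant $\alpha$ for all $s$ and $t$, then $\alpha_*\ge\alpha$.
\end{lemma}

\begin{proof}
We use two standard facts~\cite[Sections~4.2 and~5.1]{BGL}.
The spectral gap is at least the log-Sobolev constant, which gives $\lambda_*\ge\alpha_*$.
Multiplying a measure by a probability density $e^\psi$ changes either constant by a factor of at most $e^{\osc\psi}$.
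Together with~\eqref{eq:optimal}, this proves the first claim.
It also gives $\alpha_*\ge e^{-\gamma\delta_t}\alpha$ for all $t$, and $\delta_t\to0$ by Proposition~\ref{prop:global}.
\end{proof}

For instance, WPO converges linearly when $\mu$ is a Laplace distribution, although no log-Sobolev inequality holds.
The gain can also be large when $\mu$ is Gaussian.

\begin{lemma}
\label{lem:example}
Let $d=1$ and let $\mu$ be the standard Gaussian measure.
\begin{enumerate}[(i)]
\item In every model $\alpha_*\le1$.
\item For every $k\ge1$ there is a smooth cost $c=c(a)$, constant outside a compact set, for which $\lambda_*\ge k^2/8$ whatever $S$, $P$ and $\gamma$ are.
\item For this cost and a single state, there are solutions $(\pi^\theta_t)$ starting in $\Pi_\mu$ such that, for each $t$,
\[
\limsup_{\theta\to\infty}\KL(\pi^\theta_0|\pi^*)\le\tfrac12\,,\qquad\liminf_{\theta\to\infty}\KL(\pi^\theta_t|\pi^*)\ge\tfrac14e^{-2\tau t}\,.
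\]
\end{enumerate}
\end{lemma}

Thus the log-Sobolev exponent never exceeds $2\tau$ here, while the true exponent is unbounded.
Part (iii) shows that the density bound in Theorem~\ref{thm:main}(i) cannot be replaced by a bound on the initial entropy, which is the initial condition used in~\cite{ZGL}.

\begin{proof}
(i) Let $f=e^{\theta a}/\int e^{\theta a}\,d\nu_s$. Then $\int|\nabla\ln f|^2f\,d\nu_s=\theta^2$.
By~\eqref{eq:optimal}, $\ln\int e^{\theta a}\,d\nu_s=\theta^2/2+O(1)$, and the density of $f\nu_s$ relative to $\mathcal N(\theta,1)$ is bounded uniformly in $\theta$.
So $f\nu_s$ has mean $\theta+O(1)$ and $\KL(f\nu_s|\nu_s)=\theta^2/2+O(\theta)$. Let $\theta\to\infty$.

(ii) If $c$ does not depend on $s$, then $V^*$ is constant by Theorem~\ref{thm:DPP}, and $\nu_s\propto e^{-W}$ with $W=a^2/2+c/\tau$.
First take $c(a)=\tau k\min(|a|,k)$. Then $W$ is even and $W'\ge k$ almost everywhere on $(0,\infty)$.
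For $f\in C_c^\infty(\bbR)$ and $F=f-f(0)$,
\[
k\int_0^\infty F^2e^{-W}da\le\int_0^\infty F^2W'e^{-W}da=2\int_0^\infty FF'e^{-W}da\,.
\]
The Cauchy--Schwarz inequality and the same argument on $(-\infty,0)$ give $\lambda(s)\ge k^2/4$.
Now mollify $c$ so that $c/\tau$ changes by at most $\frac12\ln2$. This costs at most a factor $2$ in the gap.

(iii) With one state, $w_t$ does not depend on $a$, and $\pi_t$ is the law of the diffusion $dX_t=-(\tau X_t+c'(X_t))\,dt+\sqrt{2\tau}\,d\mathsf B_t$, where $\mathsf B$ is a Brownian motion.
Let $\chi_\theta$ be uniform on $[\theta,\theta+1]$ and $\pi_0^\theta=(1-\theta^{-2})\pi^*+\theta^{-2}\chi_\theta$.
By convexity, $\KL(\pi^\theta_0|\pi^*)\le\theta^{-2}\KL(\chi_\theta|\pi^*)=\frac12+o(1)$.
If $X_0\sim\chi_\theta$, then $X_t-e^{-\tau t}\theta$ is bounded in mean square uniformly in $\theta$, because $c'$ is bounded.
With $F(a)=\frac14a^2\mathbf 1_{\{a>\sqrt\theta\}}$, the Donsker--Varadhan inequality gives
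\[
\KL(\pi^\theta_t|\pi^*)\ge\int F\,d\pi^\theta_t-\ln\int e^F\,d\pi^*\ge\tfrac14e^{-2\tau t}-o(1)\,.\qedhere
\]
\end{proof}

\section{Conclusion}

For initial policies with bounded density, every solution of the WPO flow converges to the optimum, and the best exponent of linear convergence is $2\tau\lambda_*$.
We have not optimised the prefactor in~\eqref{eq:main}: our proof gives a very large one when the initial gap is large, and~\eqref{eq:global_poincare} is then the better bound at early times.
We have not treated time discretisation, nor uniqueness for non-smooth models with infinitely many states.

\appendix

\section{Classical results for entropy-regularised MDPs}
\label{app:mdp}

The following theorem is proved in~\cite{KLSSZ}; see also~\cite[Appendix~A]{SZ}.

\begin{theorem}[Dynamic programming principle]
\label{thm:DPP}
The function $V^*$ is the only bounded measurable solution of
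\[
V(s)=-\tau\ln\int_A\exp\big(-(c+\gamma PV)(s,a)/\tau\big)\,\mu(da)\,,\qquad s\in S\,,
\]
and the policy~\eqref{eq:optimal} satisfies $V^{\pi^*}=V^*$.
\end{theorem}

The next lemma is also known. Part (i) is a form of the performance difference lemma~\cite{KLSSZ,ZGL}, and part (ii) is soft policy improvement~\cite{SAC}.

\begin{lemma}
\label{lem:bellman}
Let $\pi\in\Pi(M)$ have density $p$.
\begin{enumerate}[(i)]
\item $v^\pi=\sum_{n\ge0}\gamma^nP_\pi^n\KL(\pi|\pi^*)$. In particular $0\le v^\pi\le(1-\gamma)^{-1}\ln M$, and~\eqref{eq:bellman} holds.
\item If $\pi'\in\Pi_b$ and $\int p\ln(p/w^{\pi'})\,d\nu_s\le v^{\pi'}(s)$ for all $s$, then $v^\pi\le v^{\pi'}$.
\item For every $s$ we have $\frac1{2M}\|p-1\|^2\le\KL(\pi|\pi^*)(s)\le\|p-1\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
By~\eqref{eq:optimal}, $\int c\,d\pi+\tau\KL(\pi|\mu)=\tau\KL(\pi|\pi^*)+(I-\gamma P_\pi)V^*$.
Substituting in~\eqref{eq:value} gives (i).
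The hypothesis of (ii) says that $\KL(\pi|\pi^*)\le(I-\gamma P_\pi)v^{\pi'}$, and we apply the positive operator $\sum_n\gamma^nP_\pi^n$.
For (iii), use $\ln x\le x-1$ and the fact that $x\ln x$ has second derivative at least $1/M$ on $(0,M]$.
\end{proof}

\section{The linear equation}
\label{app:linear}

We begin with a stability estimate.
It uses Oleinik's time-integrated test function, familiar from the porous medium equation~\cite[Chapter~5]{vazquez}.
Monotonicity of the weight gives the resulting extra term the right sign.

\begin{lemma}
\label{lem:stability}
Let $p,\tilde p$ solve~\eqref{eq:linear} with the same initial value and with weights $w,\tilde w$ bounded below by $m$.
Put $z=u-\tilde u$ and $Y_T=\sup_{t\le T}\|\int_0^t\nabla z_r\,dr\|$.
Then, with $C$ depending only on $m$ and $\tau$,
\[
\int_0^T\|z_t\|^2\,dt+Y_T^2\le C\int_0^T\|(w_t-\tilde w_t)\tilde u_t\|^2\,dt+C\Big(\int_0^T\|(w_t-\tilde w_t)\nabla\tilde u_t\|\,dt\Big)^2\,.
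\]
\end{lemma}

\begin{proof}
Fix $T'\le T$ and let $\phi_t=\int_t^{T'}z_r\,dr$, so that $\|\nabla\phi_t\|\le2Y_T$.
Subtract the two equations at time $t$, test with $z_t$, and integrate over $[0,T']$. Fubini's theorem gives
\[
\int_0^{T'}\big(\langle wz,z\rangle+\tau\langle w\nabla z,\nabla\phi\rangle\big)dt=-\int_0^{T'}\big(\langle(w-\tilde w)\tilde u,z\rangle+\tau\langle(w-\tilde w)\nabla\tilde u,\nabla\phi\rangle\big)dt\,.
\]
For almost every $a$, the function $G(t)=\frac12|\nabla\phi_t(a)|^2$ is absolutely continuous, with $G'=-\nabla z\cdot\nabla\phi$ and $G(T')=0$.
Since $w_t(a)$ is non-decreasing, Stieltjes integration by parts gives
\[
-\int_0^{T'}w_tG'(t)\,dt=w_{0+}G(0)+\int_{(0,T')}G\,dw\ge mG(0)\,.
\]
Therefore
\[
m\int_0^{T'}\|z\|^2dt+\frac{\tau m}2\Big\|\int_0^{T'}\nabla z\,dt\Big\|^2\le\int_0^T\|(w-\tilde w)\tilde u\|\,\|z\|\,dt+2\tau Y_T\int_0^T\|(w-\tilde w)\nabla\tilde u\|\,dt\,.
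\]
Take the supremum over $T'$ of each term on the left and apply Young's inequality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
Lemma~\ref{lem:stability} shows that $u$ is unique, and~\eqref{eq:linear} then determines $p_t$ for every $t$.

\emph{Step 1: $w$ independent of time.}
The form $\tau\langle w\nabla f,\nabla g\rangle$ with domain $H^1$ is a Dirichlet form on $L^2(w\nu)$ and vanishes on constants.
Its semigroup $(T_t)$ is therefore self-adjoint, preserves positivity, and fixes constants~\cite[Chapter~1]{FOT}.
Put $u_t=T_tu_0$ and $p_t=wu_t$.
This solves~\eqref{eq:linear}, conserves mass, and satisfies $\inf u_0\le u_t\le\sup u_0$.
For $\psi\in C^2([0,B])$, differentiating in $t>0$ and using continuity at $0$ gives
\[
\int w\psi(u_t)\,d\nu+\tau\int_0^t\!\int w\psi''(u_r)|\nabla u_r|^2\,d\nu\,dr=\int w\psi(u_0)\,d\nu\,.
\]
The choice $\psi(x)=x^2$ gives~\eqref{eq:lin_energy}.
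The choice $\psi(x)=(x+\varepsilon)\ln(x+\varepsilon)$, with $\varepsilon\downarrow0$, gives~\eqref{eq:lin_entropy}.

\emph{Step 2: $w$ piecewise constant and right-continuous in time.}
Concatenate the solutions of Step 1, keeping $p$ continuous.
When $w$ jumps up, the functions $u=p/w$, $pu$ and $p\ln u$ can only decrease.
So $u\le B$, \eqref{eq:lin_energy} and~\eqref{eq:lin_entropy} persist.

\emph{Step 3: general $w$.}
Let $t_n=2^{-n}\lfloor2^nt\rfloor$ and $w^n_t=w_{t_n}$.
Then $w^n_0=w_0$, $w^n\le w$, and $w^n\to w$ almost everywhere.
Let $p^n=w^nu^n$ be the solutions from Step 2.
By~\eqref{eq:lin_energy}, a subsequence of $u^n$ converges weakly in $L^2(0,T;H^1)$, for every $T$, to some $u$.
Then $w^nu^n\rightharpoonup wu$ and $w^n\nabla u^n\rightharpoonup w\nabla u$.
By~\eqref{eq:linear} and the bound $0\le p^n_t\le Bw_t$, the functions $p^n_t$ converge weakly in $L^2$ for every $t$ to a probability density $p_t\le Bw_t$.
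We have $p_t=w_tu_t$ for almost every $t$, and $p$ solves~\eqref{eq:linear}.

Lemma~\ref{lem:stability}, with $\tilde p=p$, and dominated convergence show that $u^n\to u$ strongly in $L^2(0,T;L^2)$.
The sequence $\sqrt{u^n}$ is bounded in $L^2(0,T;H^1)$ by~\eqref{eq:lin_entropy}, so it converges weakly there to $\sqrt u$.
In the first terms of~\eqref{eq:lin_energy} and~\eqref{eq:lin_entropy} for $p^n$, replacing $w^n_t$ by $w_t$ can only lower the value.
The functionals $f\mapsto\int f^2/w_t\,d\nu$ and $f\mapsto\int f\ln(f/w_t)\,d\nu$ are convex and $L^2$-continuous on $\{0\le f\le B\}$.
Weak lower semicontinuity now gives both inequalities for $r=0$.
For general $r$, apply this to $p_{r+\cdot}$, which by uniqueness is the solution from $p_r$ with weight $w_{r+\cdot}$.

\emph{Step 4: right-continuity.}
The family $p$ also solves~\eqref{eq:linear} with the right-continuous weight $w_{t+}$.
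For that weight, \eqref{eq:lin_energy} and dominated convergence give $\limsup_{t\downarrow r}\int p_t^2/w_{r+}\,d\nu\le\int p_r^2/w_{r+}\,d\nu$.
Since $p$ is weakly continuous by~\eqref{eq:linear}, it follows that $p_t\to p_r$ in $L^2$ as $t\downarrow r$.
\end{proof}

\section{Construction of the flow}
\label{app:existence}

\begin{proof}[Proof of Theorem~\ref{thm:existence}]
Let $\pi_0\in\Pi(M)$, $m=\exp(-\gamma\|v^{\pi_0}\|_\infty)$ and $B=M/m$.

\emph{Step 1: freezing the $Q$-function.}
Let $h=2^{-n}$, $t_n=h\lfloor t/h\rfloor$ and $\pi^n_0=\pi_0$.
Given $\pi^n_{jh}\in\Pi_b$, define $\pi^n_t$ on $[jh,(j+1)h]$ by solving~\eqref{eq:linear} at each state with the constant weight $w^{\pi^n_{jh}}$.
The result is measurable in $s$, because the Galerkin approximations in a fixed countable basis of $H^1$ are measurable in $s$ and converge weakly at each time.
By the maximum principle it lies in $\Pi_b$.
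By~\eqref{eq:lin_entropy} and~\eqref{eq:bellman}, the hypothesis of Lemma~\ref{lem:bellman}(ii) holds with $\pi=\pi^n_{(j+1)h}$ and $\pi'=\pi^n_{jh}$.

It follows that $v^n_t:=v^{\pi^n_{t_n}}$ is non-increasing in $t$.
So $w^n_t:=e^{-\gamma Pv^n_t}$ is a weight with lower bound $m$, and the densities $p^n$ solve~\eqref{eq:linear} with this weight.
In particular $p^n\le B$.

Fix $s$ and let $E_j=\int(p^n_{jh})^2/w^n_{jh}\,d\nu_s$, so that $E_0\le B$.
Since $(1-x)^2\le1-x^2$ on $[0,1]$, the spectral theorem shows that the semigroup with a constant weight $w$ satisfies, for $0\le t\le h$,
\[
\int w(T_tf-f)^2\,d\nu_s\le\int wf^2\,d\nu_s-\int w(T_hf)^2\,d\nu_s\,.
\]
As $w^n\le1$ is non-decreasing, this gives $\|p^n_t-p^n_{jh}\|^2\le E_j-E_{j+1}$ on $[jh,(j+1)h]$. Summing over $j$,
\begin{equation}
\label{eq:lag}
\int_0^\infty\|p^n_t-p^n_{t_n}\|^2\,dt\le B2^{-n}\,.
\end{equation}

\emph{Step 2: compactness.}
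The functions $v^n_t$ are uniformly bounded and $L^1(\xi)$ is separable.
Pass to a subsequence along which $v^n_t$ converges weak-$*$ in $L^\infty(\xi)$ for each rational $t\ge0$.
By Assumption~\ref{ass:density}, $w^n_t(s,a)$ then converges for every $(s,a)$ and every rational $t$.
Let $\bar w=\liminf_nw^n$. At each state this is a weight, and $\bar w_0=w^{\pi_0}$.
By monotonicity, for each $(s,a)$ we have $w^n_t(s,a)\to\bar w_t(s,a)$ for all but countably many $t$.

For each $s$ let $p=\bar wu$ be the solution of~\eqref{eq:linear} from $p_0$ with weight $\bar w$.
Lemma~\ref{lem:stability}, with $\tilde p=p$, gives $u^n\to u$ and hence $p^n\to p$ in $L^2(0,T;L^2)$.
By~\eqref{eq:lin_energy}, also $u^n\rightharpoonup u$ in $L^2(0,T;H^1)$.
Equation~\eqref{eq:linear} then shows that $p^n_t\rightharpoonup p_t$ for every $t$ and $s$.
So $p_t$ is measurable in $s$ and is the density of a policy $\pi_t\in\Pi(B)$.
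Being right-continuous in $t$, it is jointly measurable in $(t,s)$.

\emph{Step 3: identification of the weight.}
For uniformly bounded measurable functions on $[0,T]\times S$, write $f^n\Rightarrow f$ if $f^n_\cdot(s)\to f_\cdot(s)$ in $L^1(0,T)$ for every $s$.
By Step 2 and~\eqref{eq:lag}, $\int_0^T\|p^n_{t_n}-p_t\|^2dt\to0$ at every state.
Since $x\ln x$ is uniformly continuous on $[0,B]$, we get $\KL(\pi^n_{t_n}|\pi^*)\Rightarrow\KL(\pi_t|\pi^*)$.
Next, for $\pi,\pi'\in\Pi(B)$ with densities $p,p'$ and bounded $f,f'$,
\begin{equation}
\label{eq:kernel}
|P_{\pi'}f'-P_\pi f|(s)\le B\,P_{\pi^*}|f'-f|(s)+\|f\|_\infty\|p'-p\|_{L^2(\nu_s)}\,.
\end{equation}
By Fubini's theorem and dominated convergence, $f^n\Rightarrow f$ therefore implies $P_{\pi^n_{t_n}}f^n_t\Rightarrow P_{\pi_t}f_t$.
Applying this to each term of the series in Lemma~\ref{lem:bellman}(i) gives $v^n_t\Rightarrow v^{\pi_t}$.

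The same series, \eqref{eq:kernel} and the right-continuity of $p$ show that $t\mapsto v^{\pi_t}(s)$ is right-continuous.
As it is an $L^1$ limit of non-increasing functions, it is non-increasing.
Finally, $Pv^n_t(s,a)\to Pv^{\pi_t}(s,a)$ in $L^1(0,T)$ for every $(s,a)$.
Hence at each state $\bar w_t(a)=w^{\pi_t}(a)$ for almost every $(t,a)$, and $(\pi_t)$ is a solution.

\emph{Step 4: uniqueness.}
Let $S$ be finite, and let $\pi,\tilde\pi$ be two solutions from $\pi_0\in\Pi_\mu$.
Below, $C$ denotes constants independent of $t$ and $s$.
The function $\theta_t=\sum_s(v_0(s)-v_t(s))$ is bounded and non-decreasing, and for $r\le t$,
\begin{equation}
\label{eq:bv}
w_t/w_r\le e^{\theta_t-\theta_r}\,,\qquad0\le w_t-w_r\le\theta_t-\theta_r\,.
\end{equation}
Consider the approximations $u^n$ in Step 3 of the proof of Proposition~\ref{prop:linear}.
Their infimum does not decrease between jumps, so~\eqref{eq:bv} gives $u^n\ge e^{-\theta_\infty}\inf u_0>0$.
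Hence $u$ is bounded away from zero.
For almost every $t$ we thus have $\ln u_t\in H^1$ with $\|\nabla\ln u_t\|\le C\|\nabla u_t\|$, and likewise for $\tilde u$.

By~\eqref{eq:bellman} and $\KL(\tilde\pi_t|\pi_t)\ge0$,
\[
(I-\gamma P_{\tilde\pi_t})(\tilde v_t-v_t)(s)=\int\tilde p_t\ln\frac{\tilde p_t}{w_t}\,d\nu_s-\int p_t\ln u_t\,d\nu_s\ge\langle\tilde p_t-p_t,\ln u_t\rangle\,.
\]
Exchanging the two solutions as well, we see that $\Gamma_t=\|v_t-\tilde v_t\|_\infty$ satisfies
\begin{equation}
\label{eq:unique}
\Gamma_t\le\frac1{1-\gamma}\max_s\big(|\langle\tilde p_t-p_t,\ln u_t\rangle|+|\langle\tilde p_t-p_t,\ln\tilde u_t\rangle|\big)\,.
\end{equation}
In the notation of Lemma~\ref{lem:stability}, for $\phi\in H^1$,
\[
\langle\tilde p_t-p_t,\phi\rangle=\tau\Big\langle\int_0^tw_r\nabla z_r\,dr+\int_0^t(w_r-\tilde w_r)\nabla\tilde u_r\,dr\,,\nabla\phi\Big\rangle\,.
\]
Approximating $w$ by step functions in time, summing by parts and using~\eqref{eq:bv} gives $\|\int_0^tw_r\nabla z_r\,dr\|\le(1+\theta_\infty)Y_t$.
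Since $|w_r-\tilde w_r|\le\Gamma_r$, Lemma~\ref{lem:stability} and~\eqref{eq:apriori} now yield
\[
|\langle\tilde p_t-p_t,\phi\rangle|^2\le C\|\nabla\phi\|^2\int_0^t\Gamma_r^2\,dr\,.
\]
Inserting this in~\eqref{eq:unique}, we get for almost every $t$
\[
\Gamma_t^2\le C\sum_{s\in S}\big(\|\nabla u_t\|_{L^2(\nu_s)}^2+\|\nabla\tilde u_t\|_{L^2(\nu_s)}^2\big)\int_0^t\Gamma_r^2\,dr\,.
\]
The sum is integrable in $t$ by~\eqref{eq:apriori}, so Gronwall's inequality gives $\Gamma=0$ almost everywhere.
The two weights then agree almost everywhere, and $\pi=\tilde\pi$ by Proposition~\ref{prop:linear}.
\end{proof}

\end{document}
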